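# On the Number of Nodes That Stay Anonymous in Correlated Random Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network published without names can often be re-identified by aligning it with a second, correlated network. Pedarsani and Grossglauser modeled this by two independent edge samples, at rate $s$, of a random graph $G(n,p)$. They gave a condition under which minimizing the number of mismatched edges identifies every node. The sharp threshold for this is now known, and so is the lower threshold at which all but $o(n)$ nodes can be identified.

We ask how many nodes stay anonymous between these thresholds. We assume that $nps^2\to\infty$ and that the parameters stay a constant factor away from both thresholds. The answer is governed by an explicit integer $T$ and by the number of links that a node has in both graphs. Mismatch minimization makes at most as many errors as there are nodes with at most $T+O(1)$ such links. Every attack fails on most nodes with at most $\max(T-O(1),0)$ such links.

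For fixed $p$, this determines the optimal number of errors up to a constant factor, and shows that it drops from a positive power of $n$ to zero at the perfect matching threshold. For $p\to0$, outside narrow windows in which $T$ changes value, we determine the optimal number up to a factor $1+o(1)$.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; K.4.1 [Public Policy Issues]: Privacy

**General Terms:** Theory

**Keywords:** de-anonymization, graph matching, random graphs, optimal error rate

## 1. INTRODUCTION

Removing the names from a social network does not always protect its users. An attacker who holds a labeled network on the same population can try to align the two, and such attacks have succeeded on real data [12].

Pedarsani and Grossglauser [14] introduced the $G(n,p;s)$ model to study when alignment is possible. Their main theorem concerns the number $\Delta$ of mismatched edges. If $p\to0$ and $nps^3/(2-s)\ge 8\log n+\omega(1)$, then the true alignment minimizes $\Delta$ with high probability. Later work [1, 2, 15] made this sharp. For $p$ bounded away from 1, perfect matching becomes possible at $nps^2(1-\sqrt p)^2=\log n$.

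These theorems say whether the attacker can identify everyone. Below the threshold they do not say whether two users are protected or $n^{0.9}$, nor who those users are. To our knowledge, for $p=n^{-o(1)}$ not even the exponent of the optimal number of errors was known in the range where that number is $o(n)$.

**Contribution.** We replace the yes-or-no conclusion of [14] and its successors by a count of the errors. We work between the thresholds for almost exact and for perfect matching, a constant factor away from each, with $nps^2\to\infty$. Call the number of links that a node has in both graphs its *common degree*. We define an explicit cutoff $T$ on the common degree and prove the following.

1. At every density in this range, the errors of a minimizer of $\Delta$ are bounded by the number of nodes of common degree at most $T+O(1)$. No attack identifies more than a small fraction of the nodes of common degree at most $\max(T-O(1),0)$ (Theorem 4.1).
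2. For fixed $p$ and $nps^2=\alpha\log n$, the optimal number of errors is $\Theta(n^\beta/\log^\nu n)$ with explicit $\beta$ and $\nu$, and minimizing $\Delta$ achieves it. The exponent $\beta$ does not tend to zero at the perfect matching threshold (Corollary 5.1).
3. For $p\to0$, outside narrow windows in which $T$ changes value, the optimal number of errors is asymptotic to the number of nodes of common degree at most $T$. Up to lower-order terms, exactly these nodes stay anonymous (Theorem 4.2).

For example, take $p=1/4$ and $nps^2=3.5\log n$. With high probability every user has links that appear in both graphs. Nevertheless, roughly $n^{0.74}$ users stay anonymous against the best attack. Raising the constant from 3.5 to just below 4 still leaves more than $n^{0.38}$, while just above 4 there are none.

As in [14], the attacker has unlimited computing power. We make no claim about efficient algorithms.

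Section 2 reviews earlier work and Section 3 defines the model and the cutoff. Section 4 states and proves the theorems. Section 5 evaluates them in two regimes, and Section 6 discusses what remains open.

## 2. RELATED WORK

The relevant work falls into two groups: thresholds for matching correlated graphs, and error counts for matching problems with independent weights.

In the first group, Cullina and Kiyavash [1, 2] showed that minimizing $\Delta$ is the maximum a posteriori rule. For sufficiently sparse graphs they located perfect matching at $nps^2=\log n\pm\omega(1)$. Wu, Xu and Yu [15] proved two results that delimit our range. Let $p$ be bounded away from 1.

- The threshold for perfect matching is $nps^2(1-\sqrt p)^2=(1\pm o(1))\log n$.
- For $p=n^{-o(1)}$, the best achievable fraction of identified nodes jumps from 0 to 1 at $nps^2(\log(1/p)-1+p)=(2\pm o(1))\log n$.

Our treatment of permutations that move many nodes follows their idea of bounding the lost and the gained edges separately.

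For $p=n^{-\Omega(1)}$, Cullina, Kiyavash, Mittal and Poor [3] used $k$-cores to identify all but $o(n)$ nodes when $nps^2\to\infty$. Gaudio, Rácz and Sridhar [10] applied this method with constant $k$ to block models of logarithmic degree, and bounded the unmatched nodes by the number of nodes of common degree zero, up to a factor $n^{o(1)}$. In such sparse regimes our contribution is the precise asymptotics rather than the exponent.

For bounded $nps^2$, which we do not treat, see Ganassali, Massoulié and Lelarge [9], Ding and Du [5], and Du [7]. Du expresses the recoverable fraction for $p=n^{-\gamma+o(1)}$ through a cutoff $1/\gamma$ on balanced loads in the intersection graph. Our $T$ plays a similar role. His converse, like ours, compares the model with an uncorrelated one at exponential cost.

In the second group, the closest work is that of Dai, Cullina and Kiyavash [4]. For planted matching with independent Gaussian weights, they found the exponent of the optimal number of errors, including a discontinuity at the exact recovery threshold. Corollary 5.1 is a counterpart for graphs, where the objective is quadratic and the scores are dependent, and it is accurate to a constant factor. Ding, Wu, Xu and Yang [6] showed that the Bhattacharyya coefficient governs recovery in planted matching.

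We also use two classical devices: a fractional moment of a sum over competitors, as in Gallager's bound [8], and the exchangeability of the truth with a posterior sample, known as the Nishimori identity [13].

## 3. PROBLEM DEFINITION AND MODEL

Let $G$ be a $G(n,p)$ random graph on a node set $V$. The graphs $G_1=(V,E_1)$ and $G_2=(V,E_2)$ each keep every edge of $G$ independently with probability $s$. Put $q=ps$. Distinct node pairs are independent. A pair lies in both graphs, in a specified graph only, or in neither, with probabilities

$$p_{11}=ps^2,\qquad p_{10}=q(1-s),\qquad p_{00}=1-2q+p_{11}.$$

Let $H$ be the graph with edge set $E_1\cap E_2$. The common degree $d_v$ is the degree of $v$ in $H$.

The attacker knows $p$ and $s$, and sees $G_1$ and $\sigma^*(G_2)$, where $\sigma^*$ is a hidden uniform permutation of $V$. An *attack* is any rule, possibly randomized, that outputs a map $\hat\sigma:V\to V$. It *identifies* $v$ if $\hat\sigma(v)=\sigma^*(v)$, and otherwise it makes an *error* at $v$.

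If $\hat\sigma$ is a permutation, its errors form the support (the set of moved nodes) of $\pi=(\sigma^*)^{-1}\hat\sigma$. The error function of [14], which the attacker can evaluate for each candidate $\hat\sigma$, is

$$\Delta_\pi=|E_1|+|E_2|-2\,\bigl|\{e\in E_1:\pi(e)\in E_2\}\bigr|.$$

We write $\Delta_0$ for its value at the identity. For $s<1$, the posterior probability of a candidate is proportional to $\zeta^{-\Delta_\pi/2}$, where $\zeta=p_{11}p_{00}/p_{10}^2$.

To define the cutoff, let

$$a=nps^2,\qquad b=nq^2=ap,\qquad \theta=\log(1/p),$$

$$P(t)=e^{-a}\frac{a^t}{t!},\qquad Q(t)=e^{-b}\frac{b^t}{t!},\qquad F(t)=\sum_{j\le t}P(j),$$

and set

$$m(t)=nP(t)Q(t),\qquad T=\max\{t\in\mathbb Z_{\ge0}: m(t)\ge1\}. \tag{1}$$

The intuition is as follows. With all other nodes aligned, a correct pair of nodes shares about Poisson($a$) neighbors and an incorrect pair about Poisson($b$). There are about $nP(t)$ nodes of common degree $t$. Each has about $m(t)$ rivals among them that fit as well as its true partner.

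Throughout Section 4 we assume that $a\to\infty$ and that, for a fixed $\epsilon\in(0,1)$,

$$a\,(\theta-1+p)\ge(2+\epsilon)\log n, \tag{A}$$

$$a\,(1-\sqrt p)^2\le(1-\epsilon)\log n. \tag{B}$$

These conditions place us between the two thresholds of Section 2. When $p=n^{-\Omega(1)}$, condition (A) follows from $a\to\infty$. Above the perfect matching threshold, $m(t)<1$ for every $t$, so there is no cutoff. The theorems of [14, 15] cover that case.

We write a.a.s. for "with probability tending to 1", and $x_+=\max(x,0)$. A random quantity is $o(K)$ if its ratio to $K$ tends to 0 in probability.

## 4. CONDITIONS FOR A NODE TO STAY ANONYMOUS

**THEOREM 4.1.** *Assume $a\to\infty$, (A) and (B).*

*(i) There is an integer $J=J(\epsilon)$ such that a.a.s. every permutation $\pi$ with $\Delta_\pi\le\Delta_0$ moves at most $nF(T+J)$ nodes. In particular, this bounds the number of errors of every minimizer of $\Delta$.*

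*(ii) For each $\delta\in(0,1)$ there is an integer $J'=J'(\epsilon,\delta)$ with the following property. Put $t=(T-J')_+$. A.a.s. there are $(1+o(1))nF(t)$ nodes with $d_v\le t$, and any given attack a.a.s. makes errors on at least $(1-\delta)nF(t)$ of them.*

**PROOF.** Write $L=\log n$ and $h(x,y)=x\log(x/y)-x+y$. The letters $c,C$ denote positive constants that depend only on $\epsilon$ and may change from line to line. Inequalities are claimed for large $n$, and how large may depend on fixed integers such as $J$.

The ratio $(\theta-1+p)/(1-\sqrt p)^2$ tends to 2 as $p\to1$. Hence (A) and (B) force $p\le1-c$, and therefore

$$a\le CL,\qquad q=O(\sqrt{L/n}),\qquad \theta\ge c,\qquad h(a,b)=a(\theta-1+p)\ge c\,a\theta .$$

By Stirling's formula, the Poisson($y$) mass at $t$ lies between $e^{-h(t,y)}/(e\sqrt{t+1})$ and $e^{-h(t,y)}$. For $0\le t\le(1-c)a$ and integers $0\le y\le t$ we have

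$$P(t-y)\le(1-c)^yP(t),\qquad F(t)\le CP(t),\qquad F(t)\le e^{-ca}. \tag{2}$$

We use the standard Chernoff bounds [11] and the elementary inequality

$$\Pr\{\mathrm{Bi}(N,x)=j\}\le\frac{e^{-Nx}}{j!}\Bigl(\frac{Nx}{1-x}\Bigr)^j. \tag{3}$$

Since $a^2=o(n)$, we also have $\Pr\{\mathrm{Bi}(n-O(1),a/n)=j\}=(1+o(1))P(j)$ uniformly for $j\le a$.

We first locate the cutoff.

**LEMMA 4.1.** *The integer $T$ exists, and:*

*(a) $T\le(1-c)a$, $\;a\le C\theta(T+1)$, and $T+1\ge e^{c\theta}\sqrt{ab}$.*

*(b) $m(T+j)\le e^{-c\theta(j-1)}$ for $j\ge1$.*

*(c) For fixed $j\ge0$ and $t=(T-j)_+$, we have $m(t)\ge e^{cj}$ and $nF(t)\ge n^{\epsilon/2}$.*

*(d) $sT\to0$.*

**PROOF OF LEMMA.** Let $g=\sqrt{ab}=a\sqrt p$, and let $P_g$ be the Poisson($g$) mass function. Then

$$m(t)=e^{\Lambda}P_g(t)^2,\qquad \Lambda=L-a(1-\sqrt p)^2\ge\epsilon L,\qquad \frac{m(t+1)}{m(t)}=\Bigl(\frac g{t+1}\Bigr)^2 .$$

So $\log m$ is concave, with its maximum at $t_0=\lfloor g\rfloor$. As $P_g(t_0)\ge c/\sqrt{g+1}$, we get $m(t_0)\ge n^{\epsilon/2}$. Thus $T$ exists and $T\ge t_0$.

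(a) From $Q(T)\ge1/n$ we get $h(T,b)\le L$. The function $h(\cdot,b)$ increases beyond $b$, and its derivative is at most $\theta$ on $(0,a]$. Since $h(a,b)\ge\max(2L,ca\theta)$, it follows that $h(t,b)>L$ for all $t\ge(1-c)a$, if $c$ is small enough. This gives the first claim.

Put $\kappa=\log((T+1)/g)$. Since $g<T+1\le a$, we have $0<\kappa\le\theta/2$. From $m(T+1)<1$ and Stirling's formula,

$$(T+1)\kappa\ge h(T+1,g)\ge\epsilon L/3\ge ca .$$

Hence $\kappa\ge c$ and $a\le C\theta(T+1)$. Also $\kappa=\theta/2-\log(a/(T+1))\ge\theta/2-\log(C\theta)$. The two lower bounds on $\kappa$ together give $\kappa\ge c\theta$.

(b) We have $m(T+1)<1$, and each further step multiplies $m$ by at most $e^{-2\kappa}$.

(c) Suppose $T-j\ge t_0$. Concavity gives $\log m(t)\ge j\log m(t_0)/a\ge cj$, and $nF(t)\ge nP(t_0)\ge m(t_0)$. Suppose instead $T-j<t_0$. Then $t\le t_0$, and $e^{c\theta}g\le T+1\le g+j$ shows that $g\le Cj$. So $nF(t)\ge m(t)\ge m(0)=e^{\Lambda-2g}\ge n^{\epsilon/2}$.

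(d) If $p\ge n^{-1/2}$, then $sT\le a^{3/2}n^{-1/4}$. Otherwise $g<1$, so $m$ is decreasing, and $m(3)\le n(a^2p)^3<1$ gives $T\le2$. If in addition $T\ge1$, then $1\le m(1)\le a^3e^{-a}/s^2$, so $s^2\le a^3e^{-a}\to0$. □

**LEMMA 4.2.** *Let $f=f_n\ge0$ be non-increasing, with $\mathsf Ef(d_v)^2\le C\,\mathsf Ef(d_v)$ and $n\mathsf Ef(d_v)\to\infty$. Then a.a.s. $\sum_vf(d_v)=(1+o(1))\,n\mathsf Ef(d_v)$.*

**PROOF OF LEMMA.** Given whether $uv\in H$, the variables $f(d_u)$ and $f(d_v)$ are independent. Let $\mu_1\le\mu_0$ be their conditional means with and without the edge. Their covariance is

$$p_{11}(1-p_{11})(\mu_0-\mu_1)^2\le\frac{p_{11}}{1-p_{11}}\bigl(\mathsf Ef(d_v)\bigr)^2.$$

Since $p_{11}\to0$, Chebyshev's inequality finishes the proof. □

We next collect some typical properties of $H$ and $G_2$. To treat all densities together, set

$$\bar q=\max(q,n^{-3/5}),\qquad \bar b=n\bar q^2=\max(b,n^{-1/5}),\qquad z=a/\bar b,\qquad \eta=n^{-1/6}.$$

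Note that $1+c\le z\le n$. For a set $S$ of $k$ nodes, let $N_k=k(2n-k-1)/2$ be the number of pairs meeting $S$. Let $Y_S$ be the number of edges of $H$ meeting $S$, and $e_H(S)$ the number inside $S$.

**LEMMA 4.3.** *A.a.s. the following hold for every $k\ge1$ and every set $S$ of $k$ nodes.*

*(a) At most $(1+\eta)N_k\bar q$ edges of $G_2$ meet $S$.*

*(b) If $k\le n/a^2$, then $e_H(S)\le3k$, and at most $kn\bar q/a$ edges of $G_2$ lie inside $S$.*

*(c) If $k>n/a^2$, then $Y_S\ge(1-a^{-1/4})\,aN_k/n$.*

*(d) For every $\pi$ with support $S$, at most $10k$ edges $e$ of $H$ meeting $S$ have $\pi(e)\in E_2$.*

**PROOF OF LEMMA.** For each claim we give a union bound for fixed $k$. Each bound sums to $o(1)$ over $k$.

For (a), use $N_k\bar q\ge kn^{2/5}/3$. The failure probability is at most $n^k\exp(-kn^{1/15}/9)$.

For (b), a binomial variable of mean $\mu$ reaches $x$ with probability at most $(e\mu/x)^x$. The two claims therefore fail with probability at most $(en/k)^k(eka/6n)^{3k}\le a^{-k}$ and $n^k\exp(-kn^{2/5}/a)$, respectively.

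For (c), the failure probability is at most $(ea^2)^k\exp(-k\sqrt a/5)$.

For (d), at most $k/2$ pairs meeting $S$ are fixed by $\pi$. If (d) fails, at least $9k$ of the counted edges are not fixed. We can greedily choose $3k$ of these so that the sets $\{e,\pi(e)\}$ are disjoint, since each choice excludes at most two others. The events $\{e\in H,\ \pi(e)\in E_2\}$ for the chosen edges are independent, and each has probability $aq/n$. So the failure probability is at most

$$n^k\binom{nk}{3k}\Bigl(\frac{aq}n\Bigr)^{3k}\le(na^3q^3)^k,$$

and $na^3q^3\to0$. □

**Proof of (i).** Condition on $(H,G_2)$, and assume the properties in Lemma 4.3, which depend only on these two graphs. Each pair outside $E_2$ then lies in $E_1$ independently, with probability $q(1-s)/(1-q)\le\bar q$. We can therefore construct a $G(n,\bar q)$ graph with edge set $\tilde E\supseteq E_1\setminus E_2$ that is independent of $(H,G_2)$.

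For $\pi$ with support $S$ of size $k$, let

$$X_\pi=\bigl|\{e\text{ meeting }S:\ e\in\tilde E,\ \pi(e)\in E_2\}\bigr|.$$

Pairs that do not meet $S$ contribute equally to $\Delta_\pi$ and $\Delta_0$. By Lemma 4.3(d),

$$\Delta_\pi\le\Delta_0\quad\Longrightarrow\quad X_\pi\ge Y_S-10k. \tag{4}$$

*Large supports: $k>n/a^2$.* By Lemma 4.3(c), the right side of (4) is at least $(1-o(1))aN_k/n$. By Lemma 4.3(a),

$$\mathsf Ez^{X_\pi}\le\exp\bigl((1+\eta)(a-\bar b)N_k/n\bigr).$$

Also $h(a,\bar b)=a\log z-a+\bar b\ge ca\log z$. So Markov's inequality bounds the probability of (4) by

$$\exp\bigl(-(1-o(1))\,h(a,\bar b)N_k/n\bigr).$$

We have $h(a,\bar b)\ge(2+\epsilon)L$. This is (A) if $\bar b=b$, and it follows from $a\to\infty$ otherwise. Since $N_k\ge k(n-1)/2$, the probability is at most $n^{-(1+\epsilon/3)k}$. At most $n^k$ permutations move $k$ nodes, so a.a.s. no large support occurs.

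*Intermediate supports.* Fix an integer $J\ge10$, to be chosen later, and put $t=T+J$ and $K_t=nF(t)$. It remains to exclude $K_t\le k\le n/a^2$. The constants below do not depend on $J$.

Let $\bar Q$ be the Poisson($\bar b$) mass function. We have $t\le(1-c)a$, $K_t\to\infty$, and

$$\rho:=\frac{\sqrt{a\bar b}}t\le1-c,\qquad \bar m:=nP(t)\bar Q(t)\le z^{-cJ}. \tag{5}$$

If $\bar b=b$, then (5) follows from Lemma 4.1(a) and (b). Otherwise $\rho\to0$ and $\bar m\le n^{1-J/5}\le z^{-J/10}$.

Directly from the Poisson formula, for integers $w,y\ge0$,

$$\bar Q(w)z^{w-t}=\bar Q(t)\frac{P(w)}{P(t)},\qquad \bar Q(t+y)z^{y/2}\le\bar Q(t)\rho^y,\qquad P(t+y)z^{-y/2}\le P(t)\rho^y. \tag{6}$$

Let $f(d)=(t-d)_++z^{-(d-t)_+/2}$. By (2), (3) and (6), both $\mathsf Ef(d_v)$ and $\mathsf Ef(d_v)^2$ are at most $CP(t)$. Also $\mathsf Ef(d_v)\ge(1-o(1))F(t)$. By Lemma 4.2 we may add to our conditioning the a.a.s. property

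$$\sum_v(t-d_v)_+\le CK_t,\qquad \sum_vz^{-(d_v-t)_+/2}\le CK_t. \tag{7}$$

Now fix $S$ of size $k$. For $u,v\in S$, define

$$W_{uv}=\bigl|\{x\notin S:\ ux\in\tilde E,\ vx\in E_2\}\bigr|,\qquad R_u=\sum_{v\in S}z^{W_{uv}-t}.$$

For $\pi$ with support $S$ we have $X_\pi=\sum_{u\in S}W_{u\pi(u)}+I_\pi$, where $I_\pi$ counts the contributing pairs inside $S$. Each $R_u$ depends only on the pairs from $u$ to $V\setminus S$. Hence the $R_u$ are independent of one another, and the family $(W_{uv})$ is independent of the family $(I_\pi)$.

We first bound $\mathsf E\sqrt{R_u}$. By Lemma 4.3(a) for single nodes, $W_{uv}$ is binomial with success probability $\bar q$ and at most $n_1=\lceil(1+\eta)n\bar q\rceil$ trials. Adding independent trials only increases $R_u$, so we may assume that there are exactly $n_1$. Then (3) gives $\Pr\{W_{uv}=w\}\le(1+2\eta)^w\bar Q(w)$, where $(1+2\eta)^t\le2$. By subadditivity of the square root,

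$$\sqrt{R_u}\le\Bigl(\sum_{v}z^{W_{uv}-t}\mathbf 1_{\{W_{uv}\le t\}}\Bigr)^{1/2}+\sum_vz^{(W_{uv}-t)/2}\mathbf 1_{\{W_{uv}>t\}}.$$

Put $\mu=k\bar Q(t)$. By (2), (5) and (6), each of the two sums has expectation at most $C\mu$. Jensen's inequality gives

$$\mathsf E\sqrt{R_u}\le C(\sqrt\mu+\mu).$$

Next, Lemma 4.3(b) gives $\mathsf Ez^{I_\pi}\le\exp(\bar qz\cdot kn\bar q/a)=e^k$. Let

$$Z_S=\sum_{\pi\text{ with support }S}z^{X_\pi-tk}.$$

Averaging over the pairs inside $S$ yields $\mathsf E[Z_S\mid (W_{uv})]\le e^k\prod_{u\in S}R_u$. By Jensen's inequality and independence,

$$\mathsf E\sqrt{Z_S}\le\bigl(C(\sqrt\mu+\mu)\bigr)^k. \tag{8}$$

Suppose some $\pi$ with support $S$ has $\Delta_\pi\le\Delta_0$. Since $Y_S=\sum_{u\in S}d_u-e_H(S)$, Lemma 4.3(b) and (4) give $X_\pi\ge\sum_{u\in S}d_u-13k$. By (8) and Markov's inequality, this event has probability at most

$$\bigl(Cz^{7}(\sqrt\mu+\mu)\bigr)^k\prod_{u\in S}z^{(t-d_u)/2}.$$

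By (7) and $k\ge K_t$,

$$\sum_{|S|=k}\ \prod_{u\in S}z^{(t-d_u)/2}\le z^{CK_t}\frac{(CK_t)^k}{k!}\le\Bigl(\frac{Cz^CK_t}k\Bigr)^k.$$

Finally, (2) gives $\mu K_t/k=\bar Q(t)K_t\le C\bar m$. Since $K_t\le k$, also $\sqrt\mu\,K_t/k\le\sqrt{\bar Q(t)K_t}\le C\sqrt{\bar m}$.

Altogether, the probability that some $\pi$ moving exactly $k$ nodes has $\Delta_\pi\le\Delta_0$ is at most

$$\bigl(Cz^C\sqrt{\bar m}\bigr)^k\le\bigl(Cz^{C-cJ}\bigr)^k.$$

As $z\ge1+c$, we can choose $J=J(\epsilon)$ so that this is at most $2^{-k}$. The sum over $k\ge K_t$ tends to zero, which proves (i).

**Proof of (ii).** The converse rests on the following counting bound.

**LEMMA 4.4.** *Fix $\delta\in(0,1)$. Let $0\le t\le T$ satisfy $nF(t)\to\infty$ and $m(t)\ge9/\delta^2$. Then any given attack a.a.s. identifies fewer than $k=\lceil\delta nF(t)\rceil$ nodes with $d_v\le t$.*

**PROOF OF LEMMA.** If the attack identifies $k$ such nodes, they form a set $S$ for which the following event holds:

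$$\mathcal A_S=\{\hat\sigma=\sigma^*\text{ on }S,\ \text{ and }\ Y_S\le tk\}.$$

Fix $S$. Condition on $\sigma^*$ outside $S$, on all pairs that do not meet $S$, and on the attack's own randomness. The restriction of $\sigma^*$ to $S$ is then uniform over $k!$ bijections. The rest of the observation consists of two vectors $\mathbf x,\mathbf y\in\{0,1\}^{N_k}$, one from each graph.

Let $r=p_{10}/p_{00}$. Under a given bijection, an observation with $Y$ common edges has probability

$$p_{00}^{N_k}\,r^{|\mathbf x|+|\mathbf y|}\,\zeta^{Y}.$$

If $t=0$, only $Y=0$ is relevant and the factor $\zeta^Y$ is absent. If $t\ge1$, then $s<1$ by Lemma 4.1(d). By the same lemma and $\zeta\le p^{-1}(1-s)^{-2}$, we have $\zeta^Y\le((1+o(1))p^{-t})^k$ whenever $Y\le tk$.

For each $(\mathbf x,\mathbf y)$, at most one bijection agrees with the output of the attack. Summing over $(\mathbf x,\mathbf y)$ gives

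$$\Pr\{\mathcal A_S\}\le\frac{((1+o(1))p^{-t})^k}{k!}\,\bigl(p_{00}(1+r)^2\bigr)^{N_k}.$$

Here

$$p_{00}(1+r)^2=\frac{(1-q)^2}{p_{00}}=1-\frac{a-b}{np_{00}}\le e^{-(a-b)/n}.$$

Moreover $N_k\ge k(n-k)$, and $ak/n\to0$ by (2). Since $p^{-t}e^{-(a-b)}=P(t)/Q(t)$, a union bound over $S$ gives

$$\Pr\Bigl\{\bigcup_S\mathcal A_S\Bigr\}\le\Bigl((1+o(1))\frac{e^2n}{k^2}\frac{P(t)}{Q(t)}\Bigr)^k\le\Bigl(\frac{(1+o(1))e^2}{\delta^2m(t)}\Bigr)^k .$$

The last step uses $nP(t)/Q(t)=(nP(t))^2/m(t)$. The bound tends to zero because $e^2<9$ and $k\to\infty$. □

By Lemma 4.1(c), we can choose $J'$ so that $t=(T-J')_+$ satisfies $m(t)\ge36/\delta^2$ and $nF(t)\to\infty$. Lemma 4.2, applied to the indicator of $d\le t$, shows that $(1+o(1))nF(t)$ nodes have $d_v\le t$. Lemma 4.4 with $\delta/2$ now proves (ii). □

The two bounds in Theorem 4.1 are close. We always have

$$F(j+1)\le\Bigl(1+\frac a{j+1}\Bigr)F(j), \tag{9}$$

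and $a/(j+1)=O(\theta)$ for $j\ge(T-J')_+$ by Lemma 4.1(a). So both bounds are within a factor $O(\theta^{J+J'})$ of $nF(T)$. This factor is a constant when $p$ is bounded away from zero. For $p\to0$, the next theorem removes it.

**THEOREM 4.2.** *Assume $a\to\infty$, (A), (B) and $p\to0$. Assume also that*

$$m(T)\to\infty\qquad\text{and}\qquad\theta^{40}\,m(T+1)\to0. \tag{10}$$

*Put $K=nF(T)$. A.a.s. there are $(1+o(1))K$ nodes with $d_v\le T$, and:*

*(i) Any given attack identifies only $o(K)$ of these nodes.*

*(ii) The attack that samples $\hat\sigma$ from the posterior distribution of $\sigma^*$ makes only $o(K)$ errors on the other nodes.*

*Hence the optimal number of errors is $(1+o(1))K$.*

**PROOF.** The node count and (i) follow from Lemmas 4.1(c), 4.2 and 4.4, since $\delta$ may now be any positive constant. For (ii) we establish two further typical properties, and then apply them to both the true and the sampled alignment.

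Write $\chi_v=(d_v-T)_+$. Call $v$ *light* if $\chi_v\le20$, and *heavy* otherwise. For $u\ne v$, let $M_{uv}$ be the number of nodes $x$ with $ux\in E_1$ and $vx\in E_2$.

*Property 1. The graph $H$ has $o(K)$ paths of length one or two with both ends light.*

Given such a path, the degrees of its ends into the remaining nodes are independent binomials. So the expected number of these paths is at most $(1+o(1))\,n(a+a^2)F(T+20)^2$. By (2) and (9), this is at most $K(1+a)^{23}e^{-ca}=o(K)$.

*Property 2. The sum of $M_{uv}-T$, over ordered pairs with $M_{uv}>T$ and $\chi_u+\chi_v\le20(M_{uv}-T)$, is $o(K)$.*

We bound the expectation. Note that $M_{uv}\sim\mathrm{Bi}(n-2,q^2)$, so $\Pr\{M_{uv}\ge w\}\le b^w/w!$. Thus the terms with $M_{uv}-T>n^{1/3}$ contribute $o(1)$.

Let $1\le y\le n^{1/3}$, $w=T+y$ and $j=T+20y$. By (3), $\Pr\{M_{uv}=w\}\le(1+o(1))Q(w)$. Condition on the set of $w$ nodes counted by $M_{uv}$. Each of the other $n-2-w$ nodes is, independently, an $H$-neighbor of $u$ with probability $p_{11}/(1+q)$ and an $H$-neighbor of $v$ with the same probability. It is never both.

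For $i,i'\le j$, the probability that these nodes supply exactly $i$ neighbors to $u$ and $i'$ to $v$ is therefore at most

$$\frac{a^{i+i'}}{i!\,i'!}\Bigl(1-\frac{2p_{11}}{1+q}\Bigr)^{n-2-w-2j}\le(1+o(1))P(i)P(i').$$

Here we used $aq\to0$ and $a(w+2j)/n\to0$. Consequently,

$$\Pr\{M_{uv}=w,\ d_u\le j,\ d_v\le j\}\le(1+o(1))\,Q(w)F(j)^2$$

uniformly in $y$. By Lemma 4.1(a) and (9),

$$F(j)\le(C\theta)^{20y}F(T),\qquad Q(w)\le(Cp\theta)^{y-1}Q(T+1).$$

Also $nF(T)Q(T+1)\le Cm(T+1)$ by (2). So the expected sum is at most

$$o(1)+CK\,m(T+1)\sum_{y\ge1}y\,(Cp\theta)^{y-1}(C\theta)^{40y}.$$

Since $p\theta^{41}\to0$, the series is $O(\theta^{40})$. Property 2 now follows from (10).

*Comparing the two alignments.* Let $\pi=(\sigma^*)^{-1}\hat\sigma$, let $S$ be its support, and put $G_2'=\pi^{-1}(G_2)$. Given the observation, $\sigma^*$ and $\hat\sigma$ have the same law. Therefore $(G_1,G_2')$ has the same law as $(G_1,G_2)$. So Theorem 4.1(i), Lemma 4.3(b) and Properties 1 and 2 hold a.a.s. for both pairs. Primes will denote quantities of the second pair.

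One of the two pairs has at least as many mismatched edges as the other. Apply Theorem 4.1(i) to that pair, with $\pi$ or $\pi^{-1}$ as appropriate. By (2), this gives $|S|\le n/a^2$. Define

$$U=\sum_{u\in S}\chi_u,\qquad U'=\sum_{u\in S}\chi'_u .$$

Let $u\in S$. Every $H'$-neighbor of $u$ outside $S$ is counted by $M_{u\pi(u)}$. Hence

$$U'\le\sum_{u\in S}(M_{u\pi(u)}-T)_++2e_{H'}(S).$$

Each term of the sum is either covered by Property 2 or at most $(\chi_u+\chi_{\pi(u)})/20$. So the sum is at most $U/10+o(K)$.

To bound $e_{H'}(S)$, classify nodes as light or heavy in $H'$. The set $S$ contains at most $U'/20$ heavy nodes.

- Edges between two heavy nodes number at most $3U'/20$, by Lemma 4.3(b).
- Edges between two light nodes number $o(K)$, by Property 1.
- A heavy node with $\ell$ light neighbors is the middle of $\binom\ell2$ paths with light ends, and $\ell\le1+\binom\ell2$. So the remaining edges number at most $U'/20+o(K)$.

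Thus $e_{H'}(S)\le U'/5+o(K)$, and

$$U'\le\tfrac1{10}U+\tfrac25U'+o(K).$$

Exchanging the two pairs, and replacing $\pi$ by $\pi^{-1}$, gives the same inequality with $U$ and $U'$ swapped. Adding the two inequalities yields $U+U'=o(K)$. Every error at a node with $d_v>T$ contributes at least 1 to $U$, which proves (ii). □

Condition (10) excludes little. By Lemma 4.1(a), $\log m$ falls by $\theta-O(\log\theta)$ between $T$ and $T+1$. The condition only asks that neither end of this step lie in an interval of length $O(\log\theta)$ around zero.

## 5. NUMERICAL EXAMPLES

We evaluate the cutoff in two standard regimes. The numbers below come from the formulas, not from simulation.

**COROLLARY 5.1.** *Fix $p\in(0,1)$, and let $a=\alpha\log n$ for a constant $\alpha$ with*

$$\alpha_1:=\frac2{\theta-1+p}<\alpha<\frac1{(1-\sqrt p)^2}=:\alpha_2 .$$

*Let $\xi$ be the unique solution in $(\alpha\sqrt p,\alpha)$ of $h(\xi,\alpha)+h(\xi,\alpha p)=1$. Put*

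$$\beta=h(\xi,\alpha p),\qquad \nu=\frac{\theta}{4\log\bigl(\xi/(\alpha\sqrt p)\bigr)} .$$

*Then a.a.s. every minimizer of $\Delta$ makes $O(n^\beta/\log^\nu n)$ errors, and any given attack a.a.s. makes $\Omega(n^\beta/\log^\nu n)$ errors.*

**PROOF.** The left side of the equation increases on the interval, from $\alpha/\alpha_2<1$ to $2\alpha/\alpha_1>1$. So $\xi$ exists and is unique. Let $\lambda=\log(\xi/(\alpha\sqrt p))$. For integers $t=\xi L+y$ with $y=O(\log L)$, Stirling's formula gives

$$nP(t)=\Theta\bigl(n^\beta L^{-1/2}e^{(\theta/2-\lambda)y}\bigr),\qquad m(t)=\Theta\bigl(L^{-1}e^{-2\lambda y}\bigr).$$

Hence $T=\xi L-(\log L)/(2\lambda)+O(1)$. By (2), $nF(T+O(1))=\Theta(n^\beta L^{-\theta/(4\lambda)})$. Now apply Theorem 4.1. □

As $\alpha\uparrow\alpha_2$, we have $\xi\to\alpha_2\sqrt p$, and so $\beta\to\alpha_2\,h(\sqrt p,p)>0$. For $\alpha>\alpha_2$ there are no errors [15]. As $\alpha\downarrow\alpha_1$, the limit of $\beta$ is less than 1, whereas for $\alpha<\alpha_1$ almost every node stays anonymous [15]. The error exponent is therefore discontinuous at both thresholds.

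For $p=1/4$ we have $\alpha_1\approx3.14$ and $\alpha_2=4$, with the following values.

| $\alpha$ | $\downarrow\alpha_1$ | $3.5$ | $\uparrow4$ |
|---|---|---|---|
| $\beta$ | $\approx0.84$ | $\approx0.74$ | $2\log2-1\approx0.39$ |

**COROLLARY 5.2.** *Let $p=n^{-\gamma+o(1)}$ with fixed $\gamma\in(0,1]$. Let $a\to\infty$ with $a/\log n\to\alpha\in[0,1)$, and suppose that $(1-\alpha)/\gamma$ is not an integer. Then $T=\lfloor(1-\alpha)/\gamma\rfloor$ for large $n$, and the optimal number of errors is a.a.s.*

$$(1+o(1))\,ne^{-a}\frac{a^T}{T!}.$$

**PROOF.** Conditions (A) and (B) hold for a small enough $\epsilon$. For fixed $t$ we have $m(t)=n^{1-\alpha-\gamma t+o(1)}$, which gives the value of $T$ and condition (10). As $T$ is bounded and $a\to\infty$, we have $F(T)=(1+o(1))P(T)$. Now apply Theorem 4.2. □

For instance, $p=n^{-0.3}$ and $a=0.2\log n$ give $T=2$. The optimal number of errors is then $(0.02+o(1))\,n^{0.8}\log^2n$. The classical obstruction, nodes of common degree zero, accounts for only $(1+o(1))n^{0.8}$ of them.

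## 6. DISCUSSION AND CONCLUSION

In the range we studied, the anonymity of a user is governed by the number of that user's links that appear in both networks. Minimizing the error function of [14] comes within a bounded shift of the best possible cutoff on this number, and it does so without knowing $p$ or $s$.

For a publisher, this means that the failure of perfect matching is a weak guarantee. Between the thresholds only a vanishing fraction of users is protected, and Theorems 4.1 and 4.2 give its size.

Several questions remain open.

- For fixed $p$, we determine the order of the optimal error count but not its leading constant.
- Theorem 4.2 concerns a posterior sample. We have not shown that a minimizer of $\Delta$ attains the same constant, nor found the constant when (10) fails.
- Our theorems do not cover parameters within a factor $1+o(1)$ of either threshold, or bounded $nps^2$.
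- The attacks analyzed here range over all permutations. We do not know to what extent efficient algorithms can reach the same cutoff.
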